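# The Best Column Order for the Gauss-Seidel Method with Oblique Direction on Equicorrelated Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares problems whose $n$ unit columns have a common inner product $\rho\in[1/2,1)$, we determine how much the choice of columns can speed up the Gauss-Seidel method with oblique direction. For almost every initial guess, the best order divides the error by $n^{1+o(1)}$ per $n$ steps in the long run. The greedy randomized rule of Li and Zhang almost surely divides it by only $O(\ln^6 n)$. Up to constants, that rule thus takes between $\ln n/\ln\ln n$ and $\ln n$ times as many steps as necessary. The construction of the order is an existence result for large $n$, and only iteration steps are counted.

**Keywords:** Oblique Direction, Gauss-Seidel Method, Column Selection, Lower Bound

## 1. Introduction

Consider the problem

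$$\min_{\beta\in\mathbb R^n}\|y-X\beta\|_2^2,\tag{1}$$

where $X\in\mathbb R^{m\times n}$ has linearly independent columns $X_1,\dots,X_n$ and $n\ge3$. Let $\beta_*$ be its solution and $s_k=X^{\mathrm T}(y-X\beta_k)$. By an *order* we mean a sequence of column indices with $j_{k+1}\ne j_k$. The Gauss-Seidel method with oblique direction starts with an exact line search in coordinate $j_1$ and continues with

$$\beta_{k+1}=\beta_k+\frac{s_k^{(j_{k+1})}}{\|Xw_k\|_2^2}\,w_k,\qquad w_k=e_{j_{k+1}}-\frac{X_{j_k}^{\mathrm T}X_{j_{k+1}}}{\|X_{j_k}\|_2^2}\,e_{j_k}.\tag{2}$$

Leventhal and Lewis [1] analyzed random column selection for the ordinary Gauss-Seidel method, and Bai and Wu [2] restricted the sampling to large entries of $s_k$. Wang *et al.* [3] introduced (2) for highly correlated columns. Li and Zhang [4] combined (2) with the rule of [2] and proved linear convergence in expectation for the resulting GRGSO method. Jin and Li [5] studied the deterministic greedy choice. For the row version, Su *et al.* [6] tightened the threshold and obtained a bound valid on every run.

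These results bound the error of a given rule from above. They do not say how much a better rule could gain. We study this question for

$$X^{\mathrm T}X=A_\rho:=(1-\rho)I+\rho\mathbf 1\mathbf 1^{\mathrm T},\qquad \tfrac12\le\rho<1.\tag{3}$$

This is the limit as $m\to\infty$ of the normalized Gram matrices of the random tests in [4]. It is also the matrix on which Sun and Ye [7] and Lee and Wright [8] compared orders for coordinate descent. Put $u_k=X(\beta_*-\beta_k)$, and define the *gains per sweep* $\underline\Gamma$ and $\overline\Gamma$ as the lower and upper limits of

$$\frac nk\ln\frac{\|u_0\|_2}{\|u_k\|_2}\qquad(k\to\infty).$$

Under (3), the greedy bounds cited above guarantee a constant gain. We prove the following for large $n$ and almost every $\beta_0$.

- Every order has gain at most $\ln n+O(1)$, even if it is chosen with knowledge of $\beta_*$.
- Some order has gain $(1-o(1))\ln n$.
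- The GRGSO method almost surely has gain at most $6\ln\ln n+O(1)$.

The first statement adapts the determinant bound of Dettmann, Jungers and Mason [9, Theorem 2] for switched systems with nonsingular matrices. The third uses a refinement in the spirit of the data-rate theorem of control theory [10]. The main work is the second, which shows that the determinant bound has the right leading constant. Under (3), the iteration is a constrained form of pairwise averaging, whose fixed finite-time schedules were studied by Shi *et al.* [11]. Our construction borrows the ideas of repeated differencing [12], dithering [13] and expansion in a noninteger base [14].

Section 2 gives notation and the averaging form of (2). Section 3 bounds the error from below, and Section 4 constructs the fast order. Section 5 treats the random test matrices, and Section 6 concludes.

## 2. Notation and Preliminaries

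Let $P_j$ and $P_{ij}$ be the orthogonal projectors, within the range of $X$, onto the complements of $X_j$ and of $\operatorname{span}\{X_i,X_j\}$. Define

$$\mu(X)=\min_{i,j,l\text{ distinct}}|\cos\angle(P_jX_i,P_jX_l)|.$$

We write $\|v\|_A^2=v^{\mathrm T}Av$ and

$$\ell=\lceil\ln n\rceil,\qquad p=\frac1{1+\rho},\qquad q=\frac{\rho}{1+\rho}.$$

Thus $p+q=1$ and $\frac13\le q<\frac12<p\le\frac23$. Under (3) we have $\mu(X)=q$. Implied constants, and the meaning of "large $n$", may depend on the integer $L$ of Section 4, but never on $\rho$.

**Lemma 1** (See Li and Zhang [4, Lemma 2]) For every order, $s_k^{(j_k)}=s_{k+1}^{(j_k)}=0$ for $k\ge1$. Hence $u_1=P_{j_1}u_0$ and $u_{k+1}=P_{j_kj_{k+1}}u_k$.

The proof in [4] does not use the selection rule.

For $k\ge1$, call the $j_k$th entry of $v=\beta_*-\beta_k$ the *register* $z$. Call the other entries the *slots* $x=(x_1,\dots,x_{n-1})$. To *touch* slot $i$ means to replace both $z$ and $x_i$ by $pz+qx_i$.

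**Lemma 2** Under (3), the entry of $s_k$ belonging to slot $i$ is $(1-\rho)(x_i-z)$, and a step of (2) is a touch of the selected slot. Moreover,

$$\frac z\rho+\sum_ix_i=0,\qquad \|v\|_{A_\rho}^2=(1-\rho)\Big(\frac{z^2}\rho+\sum_ix_i^2\Big).\tag{4}$$

**Proof.** We have $s_k=(1-\rho)v+\rho(\mathbf 1^{\mathrm T}v)\mathbf 1$. Since its $j_k$th entry vanishes, the formula for $s_k$ and (4) follow. The step length in (2) is $(1-\rho)(x_i-z)/(1-\rho^2)=p(x_i-z)$, so both updated entries of $v$ become $pz+qx_i$. Entry $j_{k+1}$ is now the register, and we let entry $j_k$ take over the name of slot $i$. ∎

Give the register weight $1/\rho$ and each slot weight $1$. For the register together with a set $\mathcal S$ of slots, let $Q$ be the weighted sum of squared deviations from the weighted mean. A touch of $i\in\mathcal S$ preserves this mean, and

$$Q_{\rm new}=Q-p(x_i-z)^2,\qquad Q\le\sum_{l\in\mathcal S}(x_l-z)^2.\tag{5}$$

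## 3. Lower Bounds on the Error

We begin with an arbitrary $X$ such that $\mu=\mu(X)>0$.

**Lemma 3** Let $u_0$ be standard Gaussian on the range of $X$. For a fixed order, $k\ge2$ and $t>0$,
$$\mathbb P(\|u_k\|_2\le t)\le\mu^{-k}t^{n-2}.$$

**Proof.** The vector $u_2$ is standard Gaussian on the range of $P_{j_1j_2}$, which has dimension $n-2$. The ranges of $P_{ij}$ and $P_{jl}$ are hyperplanes in the range of $P_j$, with normals $P_jX_i$ and $P_jX_l$. Projection from one to the other multiplies volume by the absolute cosine between the normals, which is at least $\mu$. So $u_k$ has density at most $\mu^{-k}(2\pi)^{-(n-2)/2}$ on its subspace. A ball of radius $t$ there has volume at most $(2t)^{n-2}$. ∎

A *randomized rule* draws $j_k$ from a distribution depending measurably on $\beta_0$ and the earlier indices. Let $\pi_k$ be the conditional probability of the index actually drawn, and put

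$$\mathcal I=\limsup_{k\to\infty}\frac1k\sum_{t=1}^k\ln(n\pi_t).$$

**Theorem 4** Let $\mu=\mu(X)>0$.

(a) For almost every $\beta_0$, all orders satisfy $\overline\Gamma\le\frac n{n-2}\ln\frac n\mu$.

(b) For any randomized rule and almost every $\beta_0$, almost surely $\overline\Gamma\le\frac n{n-2}\big(\mathcal I+\ln\frac1\mu\big)$.

**Proof.** Take $u_0$ Gaussian. For a real $\gamma$, let $t_k=(k^{-2}e^{-\gamma k}\mu^k)^{1/(n-2)}$. By Lemma 3, each fixed $(j_1,\dots,j_k)$ gives $\|u_k\|_2\le t_k$ with probability at most $k^{-2}e^{-\gamma k}$. There are at most $n^k$ such sequences. Taking $\gamma=\ln n$, we obtain (a) from the Borel-Cantelli lemma.

For (b), consider the event that $\|u_k\|_2\le t_k$ and $\pi_1\cdots\pi_k\le e^{\gamma k}n^{-k}$. Given $\beta_0$, a sequence is drawn with probability $\pi_1\cdots\pi_k$. Summing over sequences bounds the probability of the event by

$$n^k\cdot e^{\gamma k}n^{-k}\cdot k^{-2}e^{-\gamma k}=k^{-2}.$$

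Almost surely it occurs only finitely often, for every rational $\gamma$. Let $\gamma$ decrease to $\mathcal I$ and apply Fubini's theorem. ∎

**Remark** If the order is chosen independently of $\beta_0$, no union bound is needed, and $\gamma=0$ gives $\overline\Gamma\le\frac n{n-2}\ln\frac1\mu$ for almost every $\beta_0$. Under (3), cyclic and uniformly random orders therefore have bounded gain.

For unit columns, the GRGSO method draws $j_1$ uniformly. It then draws $j_{k+1}$ from

$$V_k=\Big\{j:\ |s_k^{(j)}|^2\ge\tfrac12\big(\|s_k\|_\infty^2+\|s_k\|_2^2/n\big)\Big\}$$

with probability proportional to $|s_k^{(j)}|^2$.

**Theorem 5** Assume (3), with $n$ large. For almost every $\beta_0$, the GRGSO method almost surely satisfies

$$\tfrac14\le\underline\Gamma\le\overline\Gamma\le6\ln\ln n+O(1).$$

**Proof.** At a given step put

$$d=\max_i|x_i-z|,\qquad \phi=1-\frac1{nd^2}\sum_i(x_i-z)^2.$$

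The candidate set is $V=\{i:(x_i-z)^2\ge(1-\phi/2)d^2\}$. Each candidate has probability between $1/(2|V|)$ and $2/|V|$. By (4) and (5), every step multiplies $\|u_k\|_2^2$ by at most $1-1/(2n)$. This is the usual argument of [4] [6], and it gives $\underline\Gamma\ge\frac14$.

Let $J$ be the smallest interval containing the register and all slots, and let $D$ be its length. These intervals are nested. The number $d$ is the distance from $z$ to the farther end of $J$, so $D/2\le d\le D$. A selected slot has $|x_i-z|\ge d/\sqrt2\ge D/3$. Consequently,

$$\text{each new value lies at least }D/9\text{ from both ends of }J.\tag{6}$$

By (4), $0\in J$ and $\|u_k\|_2^2\le(n+1)D_k^2$. So Theorem 4(a) gives, for almost every $\beta_0$, that $D_k$ is always positive and

$$\ln(D_1/D_k)\le2k\ell/n\quad\text{for all large }k.\tag{7}$$

Call a step *flat* if $\phi\le\ell^{-2}$. Call it *narrow* if it is not flat and $|V|\le\nu:=n/\ell^6$. All other steps have $n\pi_t\le2\ell^6$, and every step has $\ln(n\pi_t)\le\ell$. We show that almost surely, for large $k$, only $O(k/\ell)$ of the first $k$ steps are flat or narrow. Then $\mathcal I\le6\ln\ell+O(1)$, and Theorem 4(b) applies.

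*Flat steps.* Divide time into successive maximal periods in which $D$ stays above $\frac{17}{18}$ of its starting value $D^*$. By (7), the first $k$ steps meet $1+O(k\ell/n)$ periods.

By (6), a slot touched in a period stays at least $(\frac{17}{162}-\frac1{18})D^*\ge D^*/21$ from both ends of $J$ for the rest of that period. It therefore satisfies

$$(x_i-z)^2\le\big(\tfrac{20}{21}d\big)^2\le\tfrac{10}{11}d^2.$$

At a flat step there are at most $11n\ell^{-2}$ such slots, and none belongs to $V$. Thus each flat step touches a slot not yet touched in the period, and the period has at most $11n\ell^{-2}+1$ flat steps. The total is $O(k/\ell)$.

*Narrow steps.* Divide time into blocks of $T=\lfloor n/\ell^4\rfloor$ steps. Let $J^*,D^*$ refer to the start of a block, and put $\delta=D^*/(16\ell^2)$. By (7), only $1+O(k\ell^3/n)$ blocks end with $D\le D^*-\delta$. They contain $O(k/\ell)$ steps.

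In any block, consider the time during which $D>D^*-\delta$. The slots within $\delta$ of an end of $J^*$ form the *layer* of that end. By (6), no slot enters a layer, and a touched slot leaves its layer. Charge each narrow step to the layer at the end of $J$ farther from $z$. This layer is nonempty. Since $d\ge D^*/4$, its members satisfy

$$(x_i-z)^2\ge(d-\delta)^2\ge\big(1-\tfrac1{2\ell^2}\big)d^2,$$

so they all belong to $V$. Each is selected with probability at least $1/(2\nu)$.

A given slot thus survives $r=\lceil4\nu\ell\rceil$ charges to its layer with probability at most $n^{-2}$. Conditionally on the past, with probability at least $1-1/n$, the block has at most $2r=O(T/\ell)$ charged steps. By the strong law for bounded martingale differences, the remaining blocks almost surely have upper density at most $1/n$. This gives the required count. ∎

## 4. A Nearly Optimal Order

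Fix an integer $L\ge12$, and let $n$ be large. To make a slot small, we expand the negative of its value into $L$ digits in a base close to $n$. The register collects these digits from $L$ auxiliary slots, called tools, and then cancels the target. The difficulty is that a touch changes the tool. We arrange that used tools form, up to a few repairs, the original stock scaled by $q$.

At first we also allow a *reset*, which gives the register any chosen value, and we do not require (4). We can then *write* a number $Y$ into slot $i$ by resetting to $(Y-qx_i)/p$ and touching the slot. Resets will be removed in Lemma 9.

**Lemma 6** (Broadcast) Given $R\ge16$ slots, one reset to $Y$ and a fixed sequence of fewer than $2R$ touches leave $\alpha_iY+y_i$ in slot $i$. Here $\alpha_i\in[R^{-5},1]$ depends only on $i,R,\rho$. The term $y_i$ does not depend on $Y$, and $|y_i|$ is at most the largest modulus of the old contents.

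**Proof.** After the reset, touch slot $1$. For $i=2,\dots,R$, touch slot $\lfloor i/2\rfloor$ and then slot $i$. All values are convex combinations of $Y$ and the old contents.

Let $\alpha_i'$ be the coefficient of $Y$ in slot $i$ after its first touch. Each slot is touched at most twice more, and each touch keeps at least a fraction $q$ of its coefficient. Hence $\alpha_1'=p$, $\alpha_i'\ge pq^2\alpha'_{\lfloor i/2\rfloor}$ and $\alpha_i\ge q^2\alpha_i'$. Since $pq^2\ge\frac2{27}>\frac1{16}$, we get $\alpha_i\ge16^{-1-\log_2R}\ge R^{-5}$. ∎

**Lemma 7** Suppose that at most $n$ *job* slots and $\lceil n/\ell^2\rceil$ *scratch* slots hold numbers of modulus at most $1$. There is a sequence of operations, starting with a reset, after which every job has modulus at most $n^{6-L}$. It uses at most $(L+4)n$ touches and at most $n/\ell^3$ resets, each to a value of modulus at most $n^5$.

**Proof.** Set

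$$R=\ell^4,\qquad H=\ell^5,\qquad M=\ell^{10},\qquad G=3\ell,$$
$$B=\lfloor n/\ell^{25}\rfloor,\qquad K=(H+5)B,\qquad S=(1-\ell^{-4})KM.$$

Jobs are treated in *rounds* of $RGS=O(n/\ell^5)$, and the last round is padded with scratch slots. A round has $R$ *lanes*. Each lane has *generations* $g=0,\dots,G-1$ of $S$ jobs each. For each *level* $t=1,\dots,L$, each lane owns $KM$ further scratch slots, which are reused in all rounds. This takes $RLKM=O(n/\ell^6)$ slots.

For lane $i$ and $0\le g\le G$, define

$$h_t=\alpha_iq^gn^4B^{-t}\quad(0\le t\le L),\qquad \theta_g=3e^{g/6}-1.$$

Since $n^{-3.3}/27\le q^G\le n^{-2}$, we have $1\le h_0\le n^4$. Also $\theta_g+1\le5\sqrt n$. A level-$t$ slot with content $\xi$ may be labelled a *tool of type* $\tau\in\{0,\dots,K-1\}$ for generation $g$ if

$$|p^t\xi-\tau h_t|\le\begin{cases}2h_t,&t<L,\\ \theta_gh_L,&t=L.\end{cases}\tag{8}$$

A lane is *ready* for generation $g$ if each level has exactly $M$ tools labelled with each type. We describe a randomized procedure and show that it succeeds with positive probability.

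*Step 1: starting a round.* At the start of a round, all level-$t$ contents satisfy

$$|p^t\xi|\le2Kn^2B^{-t}.\tag{9}$$

Before the first round we ensure this by writing zeros. Afterwards it follows from (8), because each round will leave all lanes ready for generation $G$.

For each $t$ and $\tau$, broadcast $p^{-t}\tau n^4B^{-t}$ a total of $M$ times, each time to a new group of level-$t$ slots with one slot from each lane. The bound in (9) is at most $R^{-5}n^4B^{-t}$, so all lanes become ready for generation $0$.

Split the jobs of generation $g$ into $S$ groups with one job from each lane. To each group broadcast $-q^gn^4U$, with a fresh independent $U$ uniform on $[2,H+2]$. The negative of a job's content is now uniform on an interval of length $Hh_0$ inside $[h_0,(H+3)h_0]$. Within one lane these contents are independent.

*Step 2: running a generation.* Reset the register to zero and treat the $S$ jobs as in Table 1.

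**Table 1.** Treatment of one job.

| Line | Operation |
|---|---|
| 1 | Let $\xi_0$ be the content of the job, and set $r_1=-\xi_0$. |
| 2 | **For** $t=1,\dots,L$ carry out lines 3 to 5. |
| 3 | Set $a_t=\lfloor r_t/h_t\rfloor$. Draw $o_t$ uniformly from $\{3,\dots,H+2\}$ if $t<L$, and set $o_L=0$. |
| 4 | Take the first level-$t$ tool of type $\tau_t=a_t-o_t$ not yet used in this generation. |
| 5 | Let $\xi_t$ be its content, and set $r_{t+1}=r_t-p^t\xi_t$. |
| 6 | Touch the chosen tools in the order $L,L-1,\dots,1$, and then touch the job. |

If $r_t\in[h_{t-1},(H+5)h_{t-1})$, then $B\le a_t<K$, so $a_t$ and $\tau_t$ are valid types. For $t<L$, (8) then gives

$$r_{t+1}\in[(o_t-2)h_t,(o_t+3)h_t)\subset[h_t,(H+5)h_t).$$

Thus the condition on $r_t$ holds for all $t\le L$. At the last level, $|r_{L+1}|\le(\theta_g+1)h_L$.

Let $z$ be the register before line 6, and let primes mark contents after it. Then $\xi_t'=q\xi_t+p\xi_{t+1}'$ for $0\le t\le L$, where $\xi_{L+1}'=z$. Solving this recurrence gives

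$$\xi_0'=-qr_{L+1}+p^{L+1}z,\qquad p^t\xi_t'=qr_t+\xi_0'\quad(1\le t\le L).\tag{10}$$

The next job starts with register $\xi_0'$, and $p^{L+1}<\frac1{12}$. Induction over the jobs yields

$$|z|,\ |\xi_0'|\le2q(\theta_g+1)h_L\le qh_{L-1}.\tag{11}$$

In particular, each job ends with modulus at most $n^4B^{1-L}\le n^{6-L}$.

In the next generation, $h_t$ is replaced by $qh_t$. For $t<L$, (10) and (11) give $|p^t\xi_t'-a_tqh_t|\le2qh_t$. For $t=L$ we have $a_L=\tau_L$, and

$$|p^L\xi_L'-a_Lqh_L|\le q\theta_gh_L+p^{L+1}|z|\le\Big(\theta_g+\frac{\theta_g+1}6\Big)qh_L\le\theta_{g+1}qh_L.$$

So each used tool can be labelled with type $a_t$ for generation $g+1$.

For each $t$ and $\tau$, count the jobs of this generation with $\tau_t=\tau$, and separately those with $a_t=\tau$. Stop and declare failure if a count reaches $M$. Until then, a tool of every type is available in line 4. If there is no failure, write exact values $p^{-t}\tau qh_t$ into the $\ell^{-4}KM$ unused tools of each level, so that every type again has $M$ tools. The lane is then ready for generation $g+1$.

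*Step 3: the probability of failure.* After Step 1 the lanes do not interact, since their slots are disjoint and every generation starts with a reset. Fix a job. Condition on the state before its round and on the random numbers used for earlier jobs of its lane. For each level $t$ and type $\tau$, the content $\xi_t(\tau)$ of the tool that line 4 would take is then fixed.

Let $\psi_t$ be the conditional density of $r_t$. We have $\psi_1\le1/(Hh_0)$. For $t<L$ and any value of $r_t$, each type is chosen with probability at most $1/H$. Hence

$$\psi_{t+1}(r)\le\frac1H\sum_{\tau=0}^{K-1}\psi_t\big(r+p^t\xi_t(\tau)\big)\le\frac KH\sup\psi_t.$$

It follows that $h_t\sup\psi_t\le(1+5/H)^L/K$. This bounds the conditional probability of $a_t=\tau$. It also bounds that of $\tau_t=\tau$, since $o_t$ is independent of $a_t$.

Each stopped count is therefore dominated by a binomial variable with mean

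$$S(1+5/H)^L/K\le(1-\ell^{-4}/2)M.$$

By Bernstein's inequality, it reaches $M$ with probability at most $\exp(-M\ell^{-8}/8)=e^{-\ell^2/8}$. There are fewer than $n^2$ counts in all, so some choice of the random numbers causes no failure.

*Step 4: the cost.* A round has $GS+LKM$ broadcasts, $RG$ resets to zero, $RGL\ell^{-4}KM$ writes, and $(L+1)RGS$ touches from Table 1. Per job, this is $O(\ell^{-4})$ resets and at most $L+3+o(1)$ touches. The initial zeros need $O(n/\ell^6)$ writes. Every reset value has modulus $O(Hn^4)\le n^5$. ∎

To remove the resets, put $\varepsilon=n^{-L-2}$ and $\lambda=3(L+4)\ell$.

**Lemma 8** Suppose that the register and all slots have modulus at most $n$.

(a) (Levelling) For any set of $F$ slots, $O(F\ell)$ touches within the set bring these slots and the register within $\varepsilon$ of their weighted mean.

(b) (Steering) Let $-1\le f_-<0<f_+\le1$. If $\lambda$ slots lie within $\varepsilon$ of $f_+$ and $\lambda$ others lie within $\varepsilon$ of $f_-$, then $\lambda$ touches among them bring the register within $2\varepsilon$ of any prescribed $Y\in[f_-,f_+]$.

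**Proof.** For (a), always touch the slot of the set farthest from $z$. By (5), each touch multiplies $Q$ by at most $1-1/(2F)$.

For (b), since $p\ge\frac12$, the images of $[f_-,f_+]$ under the two maps $\zeta\mapsto p\zeta+qf_\pm$ cover that interval. So $Y$ is the image of one of its points under a composition of $\lambda$ such maps. Touch a fresh slot of the corresponding sign for each map. The error is at most $\varepsilon+2np^\lambda\le2\varepsilon$. ∎

Steering needs slots much larger than the jobs, so each pass will leave two such slots for the next one. Call $b\in\mathbb R^{n-1}$ a *dipole* if it has one entry $1$, one entry $-1$, and zeros elsewhere. Put $\kappa=n^{9-L}$.

**Lemma 9** Let $z=-\rho\sum_ix_i$. Touches alone can reach a state with $\|x-\kappa b'\|_\infty\le n^{-L}$ for some dipole $b'$,

(a) in $O(n\ell)$ steps, if initially $\|x\|_\infty=1$;

(b) in at most $(L+5)n$ steps, if initially $\|x-b\|_\infty\le n^{-7}$ for some dipole $b$.

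**Proof.** Put $F=\lceil n/\ell^{3/2}\rceil$. All values stay in $[-n,n]$, so Lemma 8 applies throughout.

We first prove (b). Here $|z|\le n^{-6}$. Choose disjoint sets of $F$ slots, one containing the slot near $1$ and the other the slot near $-1$. Level them in turn. Their values are then within $\varepsilon$ of numbers $f_\pm=\pm(1+o(1))/F$.

Of the remaining slots, declare $\lceil n/\ell^2\rceil$ to be scratch and the rest to be jobs. Take the sequence of Lemma 7, scaled by $n^{-7}$, and append writes of $\kappa$ and $-\kappa$ into two jobs. All reset values have modulus at most $n^{-2}$ and so lie in $[f_-,f_+]$.

Replace each reset by steering with unused slots of the two levelled sets. There are enough of them, because $\lambda(n/\ell^3+2)\le F$. Touches form convex combinations. Therefore, after each simulated operation, the register, jobs and scratch slots differ by at most $2\varepsilon$ from their values under exact resets. The jobs end within $2n^{-L-1}$ of the corresponding entries of some $\kappa b'$.

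Finally, level all slots that are not jobs. Only touches have been used, so $z/\rho+\sum_ix_i=0$ still holds. The weighted sum of these slots and the register thus has modulus at most $2n^{-L}$. They end within $n^{-L}/F+\varepsilon\le n^{-L}$ of zero. The number of touches is at most $(L+4)n+O(F\ell)\le(L+5)n$.

For (a), we may assume by symmetry that $x_1=1$. Level all other slots, which gives $f_-=-1/(n-2+1/\rho)$. Next level $F$ slots including the first, which gives $f_+=(1+o(1))/F$. Use steering to write $\pm\kappa$ into two of the slots near $f_-$. The required register values are $-\rho f_-+O(n^{-3})$, which lie in $[0,f_+]$. Level all slots except these two. The result is within $O(\varepsilon)$ of some $\kappa b'$. ∎

The next lemma allows us to relax (3).

**Lemma 10** Let $(1-\eta)A_\rho\preceq A\preceq(1+\eta)A_\rho$ with $\eta\le\frac12$. Starting from one vector $v$, minimize successively over the same coordinate pairs, once in the $A_\rho$-norm and once in the $A$-norm. The resulting vectors $v_k$ and $\tilde v_k$ satisfy

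$$\|\tilde v_k-v_k\|_{A_\rho}\le2\eta\sqrt k\,\|v\|_{A_\rho}.$$

**Proof.** Let $\Pi$ be the $A$-orthogonal projector onto the coordinate plane of step $t+1$. Since $v_{t+1}-v_t$ lies in this plane,

$$\tilde v_{t+1}-v_{t+1}=(I-\Pi)(\tilde v_t-v_t)-w,\qquad w=\Pi v_{t+1}.$$

The two terms are $A$-orthogonal. As $w^{\mathrm T}A_\rho v_{t+1}=0$, we have

$$\|w\|_A^2=w^{\mathrm T}(A-A_\rho)v_{t+1}\le\eta(1-\eta)^{-1/2}\|w\|_A\|v\|_{A_\rho}.$$

Hence $\|\tilde v_k-v_k\|_A^2\le k\eta^2(1-\eta)^{-1}\|v\|_{A_\rho}^2$, which implies the claim. ∎

**Theorem 11** For every integer $L\ge12$ there is an $n_0$ with the following property. Let $n\ge n_0$, $\rho\in[\frac12,1)$ and

$$(1-n^{-L-3})A_\rho\preceq X^{\mathrm T}X\preceq(1+n^{-L-3})A_\rho.\tag{12}$$

Then every $\beta_0\ne\beta_*$ has an order with

$$\underline\Gamma\ge\frac{L-9}{L+5}\,\ln n.$$

**Proof.** Choose any $j_1$. At the start of a pass, let $x$ be the slots of the actual error. Let $v$ be that error with its register replaced by $-\rho\sum_ix_i$. By Lemma 1, the next step minimizes over a pair containing the register coordinate, so applying these minimizations to $v$ produces the actual later errors. By (4), and because the actual error is optimal in the register coordinate,

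$$\|v\|_{A_\rho}\le\sqrt{1-\rho}\;n\|x\|_\infty,\qquad\|u_k\|_2\le\|Xv\|_2\le2n\|x\|_\infty.\tag{13}$$

If $x=0$, the problem is solved. Otherwise, by homogeneity, assume $\|x\|_\infty=1$ and follow the indices given by Lemma 9(a).

Recall that $A_\rho\succeq(1-\rho)I$. For any pass of at most $n^2$ steps that starts with $\|x\|_\infty\le2$, Lemma 10 and (13) show that the actual slots differ from those of Lemma 9 by at most $4n^2\cdot n^{-L-3}\le n^{-L}$. The actual slots after the pass therefore satisfy

$$\|x/\kappa-b'\|_\infty\le2n^{-9}\le n^{-7}.$$

After rescaling, Lemma 9(b) applies, and the same estimate lets us repeat it indefinitely. Each repetition takes at most $(L+5)n$ steps and multiplies the scale by $\kappa=n^{9-L}$. The theorem follows from (13), since $\|u_k\|_2$ is nonincreasing. ∎

Letting $L$ grow slowly with $n$ and using Theorems 4 and 5, we obtain the main result.

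**Corollary 12** Assume (3). For almost every $\beta_0$, the suprema of $\underline\Gamma$ and of $\overline\Gamma$ over all orders are both $(1+o(1))\ln n$ as $n\to\infty$, uniformly in $\rho$. Almost surely, the ratio of either supremum to either gain of the GRGSO method lies between

$$\Big(\frac16-o(1)\Big)\frac{\ln n}{\ln\ln n}\qquad\text{and}\qquad(4+o(1))\ln n.$$

**Remark** The order in Theorem 11 depends on the error $(X^{\mathrm T}X)^{-1}s_k$, and $n_0$ is very large. It establishes the limit of column selection and is not proposed as a practical solver.

## 5. Random Test Matrices

The experiments in [4] use independent entries uniform on $[c,1]$.

**Corollary 13** Fix $c\in[0,1)$ and $L\ge12$. For such matrices, the following statements hold with probability tending to $1$ as $n\to\infty$.

(a) If $m\ge n$, then for almost every $\beta_0$ all orders have $\overline\Gamma\le\frac n{n-2}\ln(4n)$.

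(b) If $m\ge n^{2L+9}$, then every $\beta_0\ne\beta_*$ has an order with $\underline\Gamma\ge\frac{L-9}{L+5}\ln n$.

**Proof.** We have

$$\mathbb E\,\frac{X^{\mathrm T}X}m=\frac{1+c+c^2}3A_\rho,\qquad\rho=\frac{3(1+c)^2}{4(1+c+c^2)}\in\big[\tfrac34,1\big).$$

By Hoeffding's inequality, with probability at least $1-2n^{-2}$ all entries of $X^{\mathrm T}X/m$ are within $\sqrt{2\ln n/m}$ of their means. Each cosine in $\mu(X)$ depends continuously on a $3\times3$ principal submatrix, so $\mu(X)=q+o(1)\ge\frac14$. Theorem 4(a) gives (a).

The deviation has spectral norm at most $n\sqrt{2\ln n/m}$, which is $o(n^{-L-3})$ in case (b). A scalar multiple of $X$ then satisfies (12), and scaling does not change the gains. ∎

**Remark** For the limit matrix with $n=100$ and $c=0$, we have $\mu=3/7$. By Theorem 4(a), from almost every initial guess every order needs at least $41$ steps per decimal digit in the long run. Table 3 of [4] reports $739$ to $860$ GRGSO steps for six digits. This comparison is only indicative, since those are finite runs on sample matrices.

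## 6. Conclusion

For equicorrelated columns with $\rho\in[\frac12,1)$ and almost every initial guess, the best gain per sweep of the oblique Gauss-Seidel iteration is asymptotic to $\ln n$. The GRGSO method misses this optimum by an unbounded factor, which we have determined up to $O(\ln\ln n)$. We have not decided whether its own gain is bounded in $n$. It also remains open whether a gain of order $\ln n$ is attainable for the random test matrices when $m$ is proportional to $n$.
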